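\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Ruin probabilities for subordinated L\'evy models\\ with risky investments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact asymptotics of the ruin probability for an insurer whose log-returns and net cash flow are independent L\'evy processes run on independent inverse stable clocks, of indices $\beta$ and $\gamma$. The parent of the log-returns is assumed to be non-lattice with an interior Cram\'er root $\kappa$. Under a net profit condition and a moment condition on the claims, the ruin probability from initial capital $u$ has order $u^{-\kappa}(\log u)^{-(1-\gamma)/\beta}$ if $\beta+\gamma>1$, order $u^{-\kappa}\log\log u/\log u$ if $\beta+\gamma=1$, and order $u^{-\kappa}/\log u$ if $\beta+\gamma<1$. For a larger class of cash flows, which includes strictly stable parents of index above $\kappa$, there are five regimes, and we compute the constant in four of them. For light-tailed parents, we also show that any positive premium rate in calendar time removes these transitions.
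\end{abstract}

\section{Introduction}

This paper asks how likely an insurer is to be ruined when both its investments and its business pass through long periods of inactivity. The model is that of S\o jmark \& Wunderlich \cite[Sect.~5]{SW}. It is Paulsen's equation for the reserves, driven by two independent subordinated L\'evy processes of the kind that arise from continuous-time random walks (CTRWs). A functional CLT for the reserves is proved in \cite{SW}, but the ruin probability is not considered there, and we know of no other work on it.

For L\'evy drivers, the ruin probability typically decays like a power $u^{-\kappa}$ of the initial capital, and a continuous, unbounded time change common to both drivers would not affect it. Two independent clocks do affect it, since a crash of the asset causes ruin only if there are losses to pay before the price recovers. We determine the resulting correction to the power law and show that it undergoes a phase transition.

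The next subsection sets out the model. Section \ref{sect:results} states the results and compares them with earlier work, and Section \ref{sect:renewal} develops the renewal theory that we need. Sections \ref{sect:active} and \ref{sect:dormant} then treat the two ways in which ruin comes about.

\subsection{Reserves driven by subordinated L\'evy processes}

Let $Z,\tilde Z,D,\tilde D$ be independent L\'evy processes, where $D$ and $\tilde D$ are stable subordinators with Laplace exponents $s^\beta$ and $s^\gamma$, for $\beta,\gamma\in(0,1)$. Write $D^{-1}(t):=\inf\{s:D_s>t\}$ and $\Lambda:=\tilde D^{-1}$. The log-price and the net cash flow are
\[
R_t:=Z_{D^{-1}(t)}\qquad\text{and}\qquad P_t:=\tilde Z_{\Lambda_t}+ct,
\]
where $c\ge0$ is a premium rate in calendar time. The case written out in \cite{SW} is $c=0$. The reserves and the ruin probability are
\[
U_t=e^{R_t}\Bigl(u+\int_0^te^{-R_{s-}}\diff P_s\Bigr),\qquad \psi(u):=\Pro(U_t<0\text{ for some }t\ge0).
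\]

We work with the losses $\xi:=-Z$ and $\eta:=-\tilde Z$, and set $\phi(p):=\log\E[e^{p\xi_1}]$ and $\bar\eta_T:=\sup_{s\le T}\eta_s$. On the asset, we impose the Cram\'er condition
\begin{equation}\label{CR}\tag{CR}
\xi_1\text{ is non-lattice, and $\phi$ is finite in a neighbourhood of a root }\kappa>0.
\end{equation}
Here non-lattice means not supported by any set $a+b\mathbb Z$. Then $\phi<0$ on $(0,\kappa)$ and $\mu:=\phi'(\kappa)>0$. Examples are Brownian motion $Z$ with positive drift and, for suitable drifts, the tempered stable parents used in subdiffusive asset models \cite{JT}.

On the cash flow, we ask that there are $h\ge0$ and $q>\kappa$ such that
\begin{equation}\label{CF}\tag{CF}
\begin{cases}
T^{-h}\bar\eta_T\Rightarrow W\text{ as }T\to\infty,\text{ with }\Pro(W>0)>0;\\
\sup_{T\ge1}\E[(T^{-h}\bar\eta_T)^q]<\infty;\\
\text{either $\eta$ is strictly stable, or $q\ge1$ and $\E|\eta_1|<\infty$.}
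\end{cases}
\end{equation}
There are two main examples, in both of which we assume $\Pro(\eta_1>0)>0$.
\begin{itemize}
\item In the \emph{stable case}, $\eta$ is strictly $\alpha$-stable with $\alpha=2$ or $\kappa<\alpha<2$. Then $h=1/\alpha$ and $W=\bar\eta_1$.
\item In the \emph{net profit case}, $-\infty<\E[\eta_1]<0$ and $\E[(\eta_1^+)^{q+1}]<\infty$ for some $q>\kappa\vee1$. Then $h=0$ and $W=\sup_s\eta_s$.
\end{itemize}
In the second case, $W\in L^q$ follows from the Kiefer--Wolfowitz theorem \cite{KW}, by which the maximum of a random walk with negative drift is in $L^q$ if the positive part of its step is in $L^{q+1}$. One applies it to $\eta_k+\eps k$ for small $\eps>0$ and notes that $\sum_k\E[((\bar\eta_1-\eps k)^+)^q]<\infty$.

\section{Corrections to power law ruin in insurance mathematics}\label{sect:results}

When $R$ and $P$ are L\'evy processes, power law decay of $\psi$ was studied by Kalashnikov \& Norberg \cite{KN} and Paulsen \cite{Paulsen}, and $\psi(u)\sim Cu^{-\kappa}$ is known under weak assumptions \cite{KP}. For renewal claims whose waiting times have an exponential moment, the order is still $u^{-\kappa}$ \cite{EKS}; see \cite{Prom1} for exact asymptotics in the renewal model. There are also results for Markov-modulated prices \cite{EK} and for log-prices with independent, non-stationary increments \cite{Prom2}. None of these settings includes an inverse stable clock for the price.

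To state our main result, define
\[
H:=\gamma h,\qquad \rho:=\beta-\kappa H,\qquad \nu:=\kappa\wedge\frac\beta H,\qquad \theta:=\frac{1-\gamma}\beta,
\]
with $\beta/0:=\infty$. Thus $\nu=\kappa$ unless $\rho<0$. Furthermore, set
\[
n_u:=\frac{\log u}{\mu}\qquad\text{and}\qquad K:=\E[W^\nu]\,\Gamma(1+\nu h)\,\frac{\sin\pi\beta}{\pi\beta}.
\]

\begin{theorem}\label{thm:main}
Let $c=0$, and assume \eqref{CR} and \eqref{CF}. Then the following holds as $u\to\infty$.
\begin{enumerate}
\item[(i)] If $\rho>1-\gamma$, then $\psi(u)\sim C_*\,u^{-\kappa}n_u^{-\theta}$, with $C_*\in(0,\infty)$ given by \eqref{eq:Cstar}.
\item[(ii)] If $\rho=1-\gamma$, then
\[
\psi(u)\sim\frac{K}{\kappa\mu}\,\frac{\Gamma(\theta)\sin\pi\gamma}{\pi\beta}\;u^{-\kappa}n_u^{-\theta}\log n_u.
\]
\item[(iii)] If $0<\rho<1-\gamma$, then
\[
\psi(u)\sim\frac{K}{\kappa\mu}\,\frac{\Gamma(\rho/\beta)\sin\pi\gamma}{\sin\pi(\gamma+\rho)}\;u^{-\kappa}n_u^{-\rho/\beta}.
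\]
\item[(iv)] If $\rho=0$, then $\psi(u)\sim K\,u^{-\kappa}n_u$.
\item[(v)] If $\rho<0$, then $\psi(u)\sim K\,u^{-\nu}/|\phi(\nu)|$.
\end{enumerate}
\end{theorem}

All five regimes occur in the stable case, where $\rho=\beta-\kappa\gamma/\alpha$. In the net profit case, we have $\rho=\beta$, which gives the following.

\begin{cor}\label{cor:net}
Let $c=0$ and assume \eqref{CR}. In the net profit case, with $W=\sup_s\eta_s$,
\[
u^\kappa\psi(u)\sim
\begin{cases}
C_*\,\mu^\theta\,(\log u)^{-(1-\gamma)/\beta},&\text{if }\beta+\gamma>1;\\[1.5ex]
\dfrac{\E[W^\kappa]}{\kappa}\Bigl(\dfrac{\sin\pi\beta}{\pi\beta}\Bigr)^2\,\dfrac{\log\log u}{\log u},&\text{if }\beta+\gamma=1;\\[2.5ex]
\dfrac{\E[W^\kappa]}{\kappa}\,\dfrac{\sin\pi\beta\,\sin\pi\gamma}{\pi\beta\,\sin\pi(\beta+\gamma)}\;\dfrac1{\log u},&\text{if }\beta+\gamma<1.
\end{cases}
\]
\end{cor}

For $\beta+\gamma<1$, the order of $\psi$ does not depend on either clock. Moreover, for $\beta+\gamma\le1$, even the constant depends on $Z$ only through $\kappa$.

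The next result shows that the transition relies on the premiums sharing the clock of the claims. Both it and Corollary \ref{cor:net} apply, for instance, when $Z$ and $\tilde Z$ are Brownian motions with positive drifts.

\begin{theorem}\label{thm:premium}
Let $c>0$ and assume \eqref{CR}. Suppose that $\phi$ is finite on $\mathbb R$, that $\eta_1$ has moments of all orders, and that $\Pro(\eta_1>0)>0$. Then, for all $\beta,\gamma\in(0,1)$, we have $\psi(u)\sim C_*u^{-\kappa}n_u^{-\theta}$, with $C_*\in(0,\infty)$ given by \eqref{eq:Cstar}.
\end{theorem}

The exponents have a simple heuristic explanation. A fall of the price by a factor $u$ has probability of order $u^{-\kappa}$ and takes a calendar time of order $T=n_u^{1/\beta}$. The claims clock is running around that time with probability of order $T^{\gamma-1}$. Alternatively, with probability of order $T^{-\beta}$, the price freezes near its minimum for long enough that the claims resume. The losses during this period have size $T^H$, so a smaller crash suffices, which gains a factor $T^{\kappa H}$. We are thus comparing $T^{\gamma-1}$ with $T^{-\rho}$. If $c>0$, the premiums collected while the price is frozen suppress the second scenario.

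\begin{remark}\label{rem:literature}
The closest work on the mechanism in (i) is that of Kevei \cite{Kevei}, who obtains slowly varying corrections for i.i.d.~perpetuities whose tilted random walk has infinite mean. For $\beta+\gamma>1$, the closed ranges of $D$ and $\tilde D$ intersect in a stable regenerative set of index $\beta+\gamma-1$ \cite{Hawkes,Bertoin}, and a formal application of \cite{Kevei} along this set suggests the exponent $\theta$. For $\beta+\gamma\le1$, the ranges meet only at the origin, so there are no common regeneration times to work with. We know of no counterpart of (ii) or (iii). Regimes (iv) and (v) are analogues of the i.i.d.~results of Damek \& Ko\l odziejek \cite{DK} and Grey \cite{Grey}, respectively; see also \cite{Prom3} for a logarithmic correction in a critical ruin problem.
\end{remark}

We stress that the results concern the continuum model, not the approximating CTRWs. Also, \eqref{CR} excludes untempered stable log-returns with negative jumps, and \eqref{CF} excludes claims without a moment of order above $\kappa$.

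\section{Implicit renewal theory on the clock of the asset}\label{sect:renewal}

In this section and the next, $c\ge0$ is arbitrary. Besides \eqref{CR}, we use only the last two lines of \eqref{CF} and the fact that $\Pro(\eta_t>0)>0$ for some $t$. In the setting of Theorem \ref{thm:premium}, those two lines hold with $h=1$ and every $q\ge1$, by Minkowski's inequality. Constants $C$ may change from line to line.

Let $Y_t:=-\int_0^te^{-R_{s-}}\diff P_s$ and $M:=\sup_tY_t$, so that $\psi(u)=\Pro(M>u)$. We cut time at the points $D_k$, for integers $k\ge0$, and define
\begin{gather*}
\ell_k:=D_{k+1}-D_k,\qquad \lambda_k:=\Lambda_{D_{k+1}}-\Lambda_{D_k},\\
A_k:=e^{\xi_{k+1}-\xi_k},\qquad \bar A_k:=\sup_{s\le1}e^{\xi_{k+s}-\xi_k}.
\end{gather*}
In terms of $Y^k_t:=e^{-\xi_k}(Y_{D_k+t}-Y_{D_k})$, we also set
\[
G_k:=\sup_{t\le\ell_k}Y^k_t,\qquad V_k:=\sup_{t\le\ell_k}|Y^k_t|,\qquad M_k:=\sup_{t\ge0}Y^k_t,\qquad X_k:=A_kM_{k+1},
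\]
and $\Delta_k:=M_k^\kappa-X_k^\kappa$. Then $M_0=M$ and $M_k=G_k\vee(Y^k_{\ell_k}+X_k)$, whence
\begin{equation}\label{eq:recursion}
G_k\le M_k\le G_k+X_k\qquad\text{and}\qquad|M_k-X_k|\le V_k.
\end{equation}
Note that $\xi_k$ is independent of $(G_k,M_k,X_k)$. However, the $G_k$ are neither independent nor identically distributed, because of the second clock.

\subsection{On the residual time of the claims clock}

Let $\Pro_z$ be the law under which $\tilde D$ starts from $z\ge0$, so that $\Pro=\Pro_0$. Define $\tau(t):=\tilde D_{\Lambda_t}-t$ and $\tau_k:=\tau(D_k)$. Let $\mathcal G_k$ be generated by $(\xi,D)$ stopped at $k$ and $(\eta,\tilde D)$ stopped at $\Lambda_{D_k}$. By the strong Markov property, $\tau(\cdot)$ is a homogeneous Markov process. Likewise, given $\mathcal G_k$, the variables defined above with indices $k,k+1,\ldots$ have the law of those with indices $0,1,\ldots$ under $\Pro_{\tau_k}$.

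We recall some classical facts about stable subordinators (see e.g.~\cite{Bertoin}). The L\'evy measure of $D$ has tail $y^{-\beta}/\Gamma(1-\beta)$, and $\Pro(D_1>y)$ is asymptotic to it. Under $\Pro$, we have $\Lambda_t\overset d=t^\gamma\Lambda_1$ and $\tau(t)\overset d=t\tau(1)$, and
\begin{gather}
\E[D_1^{-s}]=\frac{\Gamma(1+s/\beta)}{\Gamma(1+s)},\qquad\E[\Lambda_1^s]=\frac{\Gamma(1+s)}{\Gamma(1+\gamma s)},\qquad s\ge0,\label{eq:moments}\\
\Pro(\tau(t)\in\diff z)=\frac{t^\gamma}{t+z}\,m(\diff z),\qquad\text{where}\quad m(\diff z):=\frac{\sin\pi\gamma}{\pi}\,z^{-\gamma}\diff z.\label{eq:DL}
\end{gather}
By \eqref{eq:DL}, the measures $t^{1-\gamma}\Pro(\tau(t)\in\cdot)$ increase to $m$ as $t\to\infty$. The Chapman--Kolmogorov equation therefore shows that $m$ is invariant for $\tau(\cdot)$. We write
\[
\Q:=\int_0^\infty\Pro_z\,m(\diff z)
\]
for the corresponding infinite measure, and $\Q[\,\cdot\,]$ for integrals against it. It is the product of the law of $(\xi,D)$ with a $\sigma$-finite measure. For each fixed $(\xi,D)$, every $\tau_k$ has distribution $m$. Finally, \eqref{eq:DL} and $D_k\overset d=k^{1/\beta}D_1$ give, for $k\ge1$,
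\begin{equation}\label{eq:tauk}
\Pro(\tau_k\in\diff z)=k^{-\theta}r(k^{-1/\beta}z)\,m(\diff z),\qquad r(x):=\E\Bigl[\frac{D_1^\gamma}{D_1+x}\Bigr].
\end{equation}
The function $r$ is continuous and decreasing, with $r(0)=\Gamma(1+\theta)/\Gamma(2-\gamma)$ and $r(x)\le x^{\gamma-1}$.

\subsection{On moments of the discounted losses}

We first check that discounting does not spoil the one-sided bound in \eqref{CF}.

\begin{lemma}\label{lem:weights}
There is $\bar h\ge1$ such that, for $0<p\le q$ and all sufficiently small $\delta>0$,
\[
\E\Bigl[\Bigl(\sup_{t\le T}\int_0^tw\diff\eta\Bigr)^p\Bigr]\le C(1+T)^{ph},\qquad
\E\Bigl[\sup_{t\le T}\Bigl|\int_0^tw\diff\eta\Bigr|^\delta\Bigr]\le C(1+T)^{\bar h\delta},
\]
uniformly over $T\ge0$ and deterministic Borel functions $w$ with values in $[0,1]$.
\end{lemma}

\begin{proof}
If $\eta$ is strictly $\alpha$-stable, the integral process has the law of $\eta$ run with the clock $\int_0^tw_s^\alpha\diff s\le t$. Both bounds follow, with $\delta<\alpha$ and $\bar h=1\vee\alpha^{-1}$.

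Otherwise, the stochastic Fubini theorem gives $\int_0^tw\diff\eta=\int_0^1\eta^y_t\diff y$, where $\eta^y_t:=\int_0^t\ind_{\{w>y\}}\diff\eta$. Each $\eta^y$ has the law of $\eta$ run with the clock $\int_0^t\ind_{\{w_s>y\}}\diff s\le t$. Since $q\ge1$, Jensen's inequality bounds the first expectation, for $p=q$, by $\E[\bar\eta_T^q]$. In the same way, the second is bounded, for $\delta=1$, by $\E[\sup_{t\le T}|\eta_t|]\le C(1+T)$. Smaller exponents follow from another use of Jensen's inequality.
\end{proof}

From now on, we decrease $q$, keeping $q>\kappa$, so that $\phi(q)<\infty$. Doob's inequality for the martingale $e^{\kappa\xi}$ then gives $\E[\bar A_0^q]<\infty$. The letter $\delta$ always denotes a sufficiently small positive number. In particular, $\delta<\nu/2$, $\bar h\delta<\beta$ and $\kappa+\delta\le q$.

Let $\mathcal H:=\sigma(\xi,D,\tilde D)$. As $\Lambda$ is continuous, the time-change formula \cite{Kobayashi} reads $\int_0^tf_s\diff\eta_{\Lambda_s}=\int_0^{\Lambda_t}f_{\tilde D_{s-}}\diff\eta_s$, for $f_s=e^{-R_{s-}}$. Given $\mathcal H$, the integrand is deterministic. Since premiums can only decrease $G_k$, Lemma \ref{lem:weights} yields, for $p\le q$,
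\begin{equation}\label{eq:cond}
\E_z[G_k^p\mid\mathcal H]\le C\bar A_k^p(1+\lambda_k)^{ph}\ind_{\{\lambda_k>0\}},\qquad
\E_z[V_k^\delta\mid\mathcal H]\le C\bar A_k^\delta L_k,
\end{equation}
where
\[
L_k:=\bigl(\ind_{\{\lambda_k>0\}}+\lambda_k+c+c\ell_k\bigr)^{\bar h\delta}.
\]
Under $\Pro_z$ and given $D$, the variable $\lambda_0$ is distributed as $((\ell_0-z)^+)^\gamma$ times a variable with the $\Pro$-law of $\Lambda_1$. Hence $\sup_z\E_z[L_0]<\infty$ and, for $p\le q$,
\begin{align}
\E_z[G_0^p\mid D]&\le C(1+\ell_0)^{pH}\ind_{\{\ell_0>z\}},\label{eq:GD}\\
\E_z[G_0^p]&\le C(1+z)^{pH-\beta}\qquad\text{if }pH<\beta.\label{eq:Gz}
\end{align}

Next, let $0<p<\kappa$. We have $M\le\sum_je^{\xi_j}G_j\le C\sup_je^{-j\phi(p)/(2p)}e^{\xi_j}G_j$, and so
\begin{equation}\label{eq:F}
F_p(z):=\E_z[M^p]\le C\sum_{j\ge0}e^{j\phi(p)/2}\,\E_z[G_j^p].
\end{equation}
By \eqref{eq:Gz} and the Markov property, $F_p$ is bounded for $p<\nu$. In particular, the $M_k$ are finite and tight, and $e^{\xi_k}M_k\to0$ in probability.

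\begin{lemma}\label{lem:cross}
For $\delta<p\le q$ and $\eps>0$,
\begin{gather}
|M_0^p-X_0^p-G_0^p|\le\eps\,G_0^p+C_\eps V_0^\delta X_0^{p-\delta},\label{eq:elementary}\\
\E_z[V_0^\delta X_0^{p-\delta}]\le C\,\E_z[L_0F_{p-\delta}(\tau_1)].\label{eq:cross}
\end{gather}
\end{lemma}

\begin{proof}
Choose $\eps'>0$ with $(1+\eps')^p-1+(\eps')^p\le\eps$. If $X_0\le\eps'G_0$, then \eqref{eq:recursion} bounds the left side of \eqref{eq:elementary} by $\eps G_0^p$. Otherwise, $G_0/X_0$ and $M_0/X_0$ are at most $1+1/\eps'$. As $x\mapsto x^p$ is $\delta$-H\"older on bounded sets, both $G_0^p$ and $|M_0^p-X_0^p|$ are then at most $C_\eps V_0^\delta X_0^{p-\delta}$.

For \eqref{eq:cross}, conditioning on $\mathcal G_1$ replaces $M_1^{p-\delta}$ by $F_{p-\delta}(\tau_1)$. We then condition on $\mathcal H$, apply \eqref{eq:cond}, and use that $\bar A_0$ is independent of the two clocks.
\end{proof}

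\subsection{On renewal equations with varying forcing terms}

The next result combines Goldie's telescoping and smoothing argument \cite{Goldie} with a local limit theorem, which takes the place of the key renewal theorem. Local limit theorems are used in this way for weighted renewal functions, see e.g.~\cite{BB}. We write $\hat\Pro$ for the law of $\xi$ tilted by the martingale $e^{\kappa\xi}$. Under it, $\xi_1$ has mean $\mu$ and variance $\phi''(\kappa)$.

\begin{prop}\label{prop:renewal}
Suppose that $\sup_k\E|M_k^p-X_k^p|<\infty$ for some $p>\kappa$. Suppose also that $\E[\Delta_k]\sim a(k)$ and $\E|\Delta_k|=O(a(k))$, for a positive regularly varying function $a$. Then
\[
\psi(u)\sim\frac{a(n_u)}{\kappa\mu}\,u^{-\kappa}.
\]
\end{prop}

\begin{proof}
Set $g_k(y):=e^{\kappa y}\{\Pro(M_k>e^y)-\Pro(X_k>e^y)\}$. By Fubini's theorem and the bound $|g_k(y)|\le e^{\kappa y}$, there is $s>0$ such that
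\begin{equation}\label{eq:gk}
\int g_k\sim\frac{a(k)}\kappa,\qquad\int|g_k|=O(a(k)),\qquad\sup_k\int e^{s|y|}|g_k(y)|\diff y<\infty.
\end{equation}
Recall that $e^{\xi_k}X_k=e^{\xi_{k+1}}M_{k+1}\to0$ in probability and that $\xi_k$ is independent of $(M_k,X_k)$. Telescoping therefore gives
\[
f(x):=e^{\kappa x}\psi(e^x)=\sum_{k\ge0}\hat\E[g_k(x-\xi_k)],
\]
with partial sums bounded by $e^{\kappa x}$. Fix $d>0$ and let $p_k(t):=\hat\Pro(t\le\xi_k\le t+d)$. Then
\begin{equation}\label{eq:smoothed}
\int_x^{x+d}f(t)\diff t=\sum_{k\ge0}\int g_k(y)\,p_k(x-y)\diff y.
\end{equation}

Put $n:=x/\mu$. Decrease $s$ so that $\phi(\kappa+s)\le3\mu s/2$ and $\phi(\kappa-s)\le-5\mu s/6$. We use the Chernoff bounds $p_k(t)\le e^{-st+k\phi(\kappa+s)}$ for $k<n/2$ and $p_k(t)\le e^{s(t+d)+k\phi(\kappa-s)}$ for $k>3n/2$. Together with \eqref{eq:gk}, they show that these terms contribute $O(ne^{-sx/4})$ to \eqref{eq:smoothed}. In the remaining terms, we may restrict to $|y|\le n^{1/4}$, at a total cost of $O(ne^{-sn^{1/4}})$. Both errors are $o(a(n))$.

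Since $\xi_1$ is non-lattice, Stone's local limit theorem \cite{Stone} states that
\[
\sqrt k\,p_k(t)-d\,\mathfrak n\bigl((t-k\mu)/\sqrt k\bigr)\to0\qquad\text{uniformly in }t,
\]
where $\mathfrak n$ is the centred normal density with variance $\phi''(\kappa)$. It implies that $p_k(t)\le C\sqrt k/(t-k\mu)^2$ for $k\ge2$ and $|t-k\mu|\ge2d$. Indeed, one half of the walk must deviate from its mean by $|t-k\mu|/4$, which we bound by Chebyshev's inequality. The other half then falls in a prescribed interval of length $d$ with probability $O(k^{-1/2})$.

As $a(k)\le Ca(n)$ for $|k-n|\le n/2$, the terms with $N\sqrt n<|k-n|\le n/2$ thus contribute at most $Ca(n)/N$ for large $n$. For $|k-n|\le N\sqrt n$ and $|y|\le n^{1/4}$, we have, uniformly, $a(k)\sim a(n)$ and
\[
\sqrt n\,p_k(x-y)=d\,\mathfrak n\bigl(\mu(n-k)/\sqrt n\bigr)+o(1).
\]
By \eqref{eq:gk}, these terms contribute $a(n)\{d\kappa^{-1}\int_{-N}^N\mathfrak n(\mu t)\diff t+o(1)\}$. Letting $N\to\infty$, we find that \eqref{eq:smoothed} is asymptotic to $d\,a(n)/(\kappa\mu)$. Finally, $\psi$ is non-increasing, so
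\[
e^{-\kappa d}\int_x^{x+d}f(t)\diff t\le d\,f(x)\le e^{\kappa d}\int_{x-d}^xf(t)\diff t,
\]
and the claim follows on letting $d\downarrow0$.
\end{proof}

\section{Ruin in an active market}\label{sect:active}

When the one-step losses have moments under $\Q$, the correction comes from the factor $k^{-\theta}$ in \eqref{eq:tauk}. As usual in implicit renewal theory, the positivity of the constant needs a separate argument. The idea of using Landau's theorem for this purpose is known from the i.i.d.~setting, see \cite{BDGHU}.

\begin{prop}\label{prop:active}
Suppose that $z\mapsto\E_z[G_0^p]$ is bounded and $m$-integrable for every $p$ in a neighbourhood of $\kappa$. Then $\psi(u)\sim C_*u^{-\kappa}n_u^{-\theta}$, where
\begin{equation}\label{eq:Cstar}
C_*:=\frac{\Gamma(1+\theta)}{\kappa\mu\,\Gamma(2-\gamma)}\;\Q\bigl[M_0^\kappa-(A_0M_1)^\kappa\bigr]\in(0,\infty).
\end{equation}
\end{prop}

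\begin{proof}
By \eqref{eq:F} and the invariance of $m$, the function $F_p$ is bounded and $m$-integrable for $p<\kappa$ close to $\kappa$. We claim that, for any bounded and $m$-integrable $F\ge0$,
\begin{equation}\label{eq:LF}
\sup_{j,k}\Q[L_jF(\tau_k)]<\infty.
\end{equation}
To see this, let $s:=\bar h\delta<\beta$, so that $L_j\le C(1+\ell_j^s+\lambda_j^s)$. For fixed $D$, invariance gives $\Q[F(\tau_k)\mid D]=m(F)$ and
\[
\Q[\lambda_j\mid D]=\E[\Lambda_1]\int_0^{\ell_j}(\ell_j-z)^\gamma\,m(\diff z)=C\ell_j.
\]
H\"older's inequality then yields $\Q[\lambda_j^sF(\tau_k)\mid D]\le(C\ell_j)^s\,m(F^{1/(1-s)})^{1-s}$. Since $\E[\ell_0^s]<\infty$, this proves \eqref{eq:LF}.

It now follows from Lemma \ref{lem:cross} that $z\mapsto\E_z|M_0^p-X_0^p|$ is bounded and $m$-integrable for $|p-\kappa|\le\delta/2$. By \eqref{eq:tauk} and dominated convergence,
\[
k^\theta\E[\Delta_k]\to r(0)\,\Q[\Delta_0]\qquad\text{and}\qquad\E|\Delta_k|\le Ck^{-\theta}.
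\]
In view of Proposition \ref{prop:renewal}, it remains to show that $\Q[\Delta_0]>0$.

The function
\[
p\mapsto\Q[M_0^p-X_0^p]=p\int e^{py}\,\Q\bigl[\ind_{\{M_0>e^y\}}-\ind_{\{X_0>e^y\}}\bigr]\diff y
\]
is analytic in the strip $|\operatorname{Re}p-\kappa|<\delta/2$. For $\operatorname{Re}p<\kappa$, it equals $(1-\E[e^{p\xi_1}])\,\Q[M^p]$, by invariance. Hence $\Q[\Delta_0]\ge0$. Suppose that $\Q[\Delta_0]=0$. The zero of $1-\E[e^{p\xi_1}]$ at $\kappa$ is simple, so $\Q[M^p]$, and with it $\Q[M^p;M>1]$, extends analytically to a neighbourhood of $\kappa$. Landau's theorem \cite[Ch.~II, \S5]{Widder} says that the Laplace transform of a positive measure is singular at its abscissa of convergence. We would therefore have $\Q[M^\kappa]<\infty$, and we finish by ruling this out.

First, $M$ has unbounded support under $\Pro_z$ for every $z>0$. Indeed, given $(\xi,D)$, the process $e^{-R}$ almost surely equals a constant $w>0$ on some interval $[z-d,z+d]$. For every $T$, the event $\{\tilde D_T<z+d\}$ has positive probability and is independent of $\eta$. On this event, $M\ge w\bar\eta_T-c\int_0^{z+d}e^{-R_t}\diff t$. Moreover, $\bar\eta_T$ exceeds any given level with positive probability once $T$ is large.

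Next, let $T_k:=e^{-\xi_k}|Y_{D_k}|\le\sum_{j<k}e^{\xi_j-\xi_k}V_j$. By \eqref{eq:cond} and \eqref{eq:LF},
\[
\Q\bigl[e^{\kappa\xi_k}T_k^\delta;\,\tau_k\le1\bigr]\le C\sum_{j<k}\E[\bar A_0^\kappa]\,e^{(k-j-1)\phi(\kappa-\delta)}\,\Q[L_j;\,\tau_k\le1]\le C.
\]
With $m_1:=m((0,1])$, we can thus choose $N$ such that $\Q[e^{\kappa\xi_k};T_k>N,\tau_k\le1]\le m_1/4$ for all $k$. We then choose $\eps>0$ such that the set $\mathcal S:=\{z\le1:\Pro_z(M>N+1)\ge\eps\}$ has $m(\mathcal S)\ge m_1/2$. On $\{T_k\le N,\,M_k>N+1\}$, we have $M\ge Y_{D_k}+e^{\xi_k}M_k>e^{\xi_k}$. Conditioning on $\mathcal G_k$ gives, for every $y$,
\begin{align*}
\Q[M^\kappa;M>y]&\ge\eps\,\Q\bigl[e^{\kappa\xi_k};\,e^{\xi_k}>y,\ \tau_k\in\mathcal S,\ T_k\le N\bigr]\\
&\ge\eps\bigl(m(\mathcal S)\,\hat\Pro(e^{\xi_k}>y)-m_1/4\bigr).
\end{align*}
Letting $k\to\infty$, we get $\Q[M^\kappa;M>y]\ge\eps m_1/4$ for every $y$. Hence $\Q[M^\kappa]=\infty$, as required.
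\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
For $p$ close to $\kappa$, we have $\beta-pH>1-\gamma$. The bound \eqref{eq:Gz} is then $m$-integrable, so Proposition \ref{prop:active} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:premium}]
Let $\underline A:=\inf_{s\le1}e^{\xi_s}$. Both $\bar A_0$ and $1/\underline A$ have moments of all orders. For $i\ge0$, set
\[
S_i:=\sup_{t\le2^i\wedge\ell_0}\int_0^te^{-R_{s-}}\diff\eta_{\Lambda_s}.
\]
If $2^{i-1}<t\le2^i\wedge\ell_0$, then $Y_t\le S_i-c\underline A2^{i-1}$. For any $n>p>0$, it follows that
\[
G_0^p\le S_0^p+\sum_{i\ge1}S_i^n\,(c\underline A2^{i-1})^{p-n}.
\]
Lemma \ref{lem:weights} with $h=1$ gives $\E_z[S_i^n\mid\xi,D]\le C\bar A_0^n2^{i\gamma n}\ind_{\{z<2^i\}}$ for every $n>0$. Taking $n=(p+1)/(1-\gamma)$, we obtain
\[
\E_z[G_0^p]\le C\sum_{i\ge0}2^{-i}\ind_{\{z<2^i\}}\le C(1+z)^{-1}.
\]
This is $m$-integrable, so Proposition \ref{prop:active} applies for all $\beta$ and $\gamma$.
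\end{proof}

\section{Ruin in a dormant market}\label{sect:dormant}

For the rest of the paper, $c=0$ and \eqref{CF} holds. The remaining regimes are governed by a single long period of constant price, which the next lemma describes. Let
\[
\Xi:=e^{\xi_\sigma}W\Lambda_1^h,
\]
where $\sigma$ is uniform on $[0,1]$, the variable $\Lambda_1$ has its law under $\Pro$, and $\sigma,\xi,W,\Lambda_1$ are independent. By \eqref{eq:moments},
\begin{equation}\label{eq:Xi}
\E[\Xi^\nu]=\E[W^\nu]\,\frac{\Gamma(1+\nu h)}{\Gamma(1+\nu H)}\int_0^1e^{s\phi(\nu)}\diff s.
\end{equation}
Let also $\Pi$ be independent of $\Xi$, with $\Pro(\Pi>x)=x^{-\beta}$ for $x\ge1$.

\begin{lemma}\label{lem:flat}
Let $y\to\infty$ and $z/y\to\zeta$, where either $z=y$, or $\zeta=0$ and $H>0$. Then, under $\Pro_z(\,\cdot\mid\ell_0>y)$, we have
\[
y^{-H}G_0\Rightarrow(\Pi-\zeta)^H\,\Xi.
\]
\end{lemma}

\begin{proof}
All statements about convergence and tightness refer to the conditional laws. Let $J$ be the largest jump of $D$ on $[0,1]$ and let $\sigma$ be its time, which is uniform and independent of $\ell_0=D_1$. Set $G':=e^{\xi_\sigma}\bar\eta_{\lambda_0}$. Since $\ell_0/y\Rightarrow\Pi$, we have $y^{-\gamma}\lambda_0\Rightarrow(\Pi-\zeta)^\gamma\Lambda_1$, and this limit is almost surely positive. Hence \eqref{CF} and independence give the stated limit for $y^{-H}G'$.

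It remains to compare $G_0$ with $G'$. We have $J\le\ell_0$ and $\Pro(J>y)\sim\Pro(\ell_0>y)$, while the Mecke formula for the jumps of $D$ gives
\[
\Pro(J>y,\ \ell_0-J>x)\le\frac{y^{-\beta}}{\Gamma(1-\beta)}\,\Pro(D_1>x).
\]
Thus $\ell_0-J$ is tight. As $\Lambda$ is continuous,
\[
|G_0-G'|\le\sup_{t\le\ell_0}\Bigl|\int_0^t\bigl(e^{-R_{s-}}-e^{\xi_\sigma}\bigr)\diff\eta_{\Lambda_s}\Bigr|.
\]
The integrand vanishes outside the intervals $[0,D_{\sigma-}]$ and $[D_\sigma,\ell_0]$, whose total length is $\ell_0-J$. The increment of $\Lambda$ over an interval of length $x$ is stochastically at most $x^\gamma\Lambda_1$, so its increments over these two intervals are tight. Both terms of the integrand lie in $[0,\bar A_0]$. The second bound in Lemma \ref{lem:weights}, applied given $\mathcal H$, now shows that $G_0-G'$ is tight. This suffices if $H>0$.

If $H=0$, then $z=y$, and so $D_{\sigma-}<z$ with probability tending to one. Also, $D_\sigma-z\to\infty$ in probability. Since $\tilde D$ is independent of $D$, scaling gives $\tau(D_\sigma)\to\infty$ in probability. With probability tending to one, $\Lambda$ is therefore constant on both intervals, in which case $G_0=G'$.
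\end{proof}

\subsection{On dormancy following a crash}

For $\rho>0$, the function that has to be integrated against \eqref{eq:tauk} has an explicit power tail.

\begin{prop}\label{prop:Phi}
Let $\rho>0$. Then $\sup_z\E_z|M_0^p-X_0^p|<\infty$ for some $p>\kappa$. Furthermore, $\E_z|\Delta_0|\le C(1+z)^{-\rho}$ and
\[
\Phi(z):=\E_z[\Delta_0]\sim K\beta\,\Gamma(\rho)\,z^{-\rho}\qquad\text{as }z\to\infty.
\]
\end{prop}

\begin{proof}
Take $p=\kappa+\delta/2$, with $\delta$ so small that $pH<\beta$. The first claim follows from \eqref{eq:Gz} and Lemma \ref{lem:cross}, because $F_{p-\delta}$ is bounded.

Under $\Pro_z$, we have $G_0=0$ unless $\ell_0>z$. By \eqref{eq:Gz}, the moments $\E_z[(z^{-H}G_0)^p\mid\ell_0>z]$ are bounded for $z\ge1$. Hence the $\kappa$-th moments converge in Lemma \ref{lem:flat} with $y=z$. A beta integral gives $\E[(\Pi-1)^{\kappa H}]=\Gamma(1+\kappa H)\Gamma(\rho)/\Gamma(\beta)$. Using \eqref{eq:Xi} with $\nu=\kappa$, we get
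\begin{equation}\label{eq:Gasym}
\E_z[G_0^\kappa]\sim\frac{z^{\kappa H-\beta}}{\Gamma(1-\beta)}\,\E[(\Pi-1)^{\kappa H}]\,\E[\Xi^\kappa]=K\beta\,\Gamma(\rho)\,z^{-\rho}.
\end{equation}
By Lemma \ref{lem:cross}, it now suffices to show that the bounded function $\E_z[L_0F_{\kappa-\delta}(\tau_1)]$ is $o(z^{-\rho})$.

Under $\Pro_z$, we have $\tau_j\ge z-D_j$. Also, $\Pro(D_j>z/2)\le Cjz^{-\beta}$ and $\rho\le\beta$. Hence \eqref{eq:Gz} yields
\[
\E_z[G_j^{\kappa-\delta}]\le C\,\E_z[(1+\tau_j)^{-\rho}]\le C(1+j)(1+z)^{-\rho},
\]
and \eqref{eq:F} gives $F_{\kappa-\delta}(z)\le C(1+z)^{-\rho}$. Let $b:=(\rho\wedge(1-\gamma))/5$ and take $\delta$ with $\bar h\delta\le b$. By \eqref{eq:DL}, we have $\E[\tau(1)^{-4b}]<\infty$. For $t\ge1$, the Cauchy--Schwarz inequality then gives
\[
\E\bigl[(1+\Lambda_t)^{\bar h\delta}(1+\tau(t))^{-\rho}\bigr]\le Ct^b\,\E[\tau(t)^{-4b}]^{1/2}\le Ct^{-b},
\]
and the left side is bounded for $t\le1$. Since $c=0$, we have $L_0=0$ on $\{\ell_0\le z\}$. Conditioning on $\ell_0=z+t$, we arrive at
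\[
\E_z[L_0F_{\kappa-\delta}(\tau_1)]\le C\,\E\bigl[(1+\ell_0-z)^{-b};\,\ell_0>z\bigr].
\]
Given $\ell_0>z$, the excess $\ell_0-z$ tends to infinity in probability. The right side is therefore $o(z^{-\beta})$, and hence $o(z^{-\rho})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
We have $\E[\Delta_k]=\E[\Phi(\tau_k)]$, and $\tau_k\overset d=k^{1/\beta}D_1\tau(1)$ with independent factors. If $\rho<1-\gamma$, then \eqref{eq:DL} gives $\E[\tau(1)^{-\rho}]=\sin\pi\gamma/\sin\pi(\gamma+\rho)$. By Proposition \ref{prop:Phi}, dominated convergence and \eqref{eq:moments},
\[
k^{\rho/\beta}\,\E[\Delta_k]\to K\beta\,\Gamma(\rho)\,\E[D_1^{-\rho}]\,\E[\tau(1)^{-\rho}]=K\,\frac{\Gamma(\rho/\beta)\sin\pi\gamma}{\sin\pi(\gamma+\rho)}.
\]
If $\rho=1-\gamma$, then $\Phi(z)z^{-\gamma}\sim K\beta\Gamma(\rho)/z$. We use \eqref{eq:tauk}, noting that the range $z>k^{1/\beta}$ contributes a bounded amount because $r(x)\le x^{\gamma-1}$. This gives
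\begin{align*}
k^\theta\,\E[\Delta_k]&=\int_0^\infty r(k^{-1/\beta}z)\Phi(z)\,m(\diff z)\\
&\sim\frac{\sin\pi\gamma}\pi\,K\beta\,\Gamma(\rho)\,r(0)\,\frac{\log k}\beta=K\,\frac{\Gamma(\theta)\sin\pi\gamma}{\pi\beta}\,\log k.
\end{align*}
In both cases, the same computation with $(1+z)^{-\rho}$ in place of $\Phi(z)$ shows that $\E|\Delta_k|=O(\E[\Delta_k])$. Proposition \ref{prop:renewal} completes the proof.
\end{proof}

\subsection{On dormancy as a cause of ruin}

If $\rho\le0$, then $H>0$ and $\nu=\beta/H\le\kappa$. The losses in one dormant period now have a tail at least as heavy as $u^{-\kappa}$, so we telescope bounded functions in place of powers.

\begin{proof}[Proof of Theorem \ref{thm:main}(iv) and (v)]
We begin with the tail of $G_k$. Let $y=\eps v^{1/H}\ge1$. Since $qH>\beta$, Markov's inequality and \eqref{eq:GD} give
\[
\Pro_z(G_0>v,\ \ell_0\le y)\le Cv^{-q}\,\E[(1+\ell_0)^{qH};\,\ell_0\le y]\le C\eps^{qH-\beta}v^{-\nu}.
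\]
With $\eps=1$, this shows that $\sup_z\Pro_z(G_0>v)\le Cv^{-\nu}$. If $v\to\infty$ and $z=o(v^{1/H})$, then Lemma \ref{lem:flat} gives
\[
v^\nu\,\Pro_z(G_0>v,\ \ell_0>y)\to\frac{\eps^{-\beta}\,\Pro(\Pi^H\Xi>\eps^{-H})}{\Gamma(1-\beta)}=\frac{\E[\Xi^\nu\wedge\eps^{-\beta}]}{\Gamma(1-\beta)}.
\]
We let $\eps\downarrow0$ and use \eqref{eq:Xi}. As $\tau_k\overset d=k^{1/\beta}\tau_1$ under $\Pro$, it follows that
\begin{equation}\label{eq:Gtail}
v^\nu\,\Pro(G_k>v)\to K_1:=K\int_0^1e^{s\phi(\nu)}\diff s\qquad\text{whenever $v\to\infty$ and $k=o(v^\nu)$.}
\end{equation}

Now let $f$ be non-decreasing and Lipschitz, with $f=0$ on $[0,1/2]$ and $f=1$ on $[2,\infty)$. Set
\[
I_f:=\int x^{-\nu}f'(x)\diff x\qquad\text{and}\qquad\chi_k(v):=\E[f(M_k/v)-f(X_k/v)].
\]
Let $p=\nu+\delta/2$ and $0<\eps\le1/4$. Applying \eqref{eq:recursion} separately on $\{X_k\le\eps v\}$ and on its complement, we get
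\[
|f(M_k/v)-f(X_k/v)-f(G_k/v)|\le C\eps\,\ind_{\{G_k>v/4\}}+C_\eps v^{-p}V_k^\delta X_k^{p-\delta}.
\]
By \eqref{eq:cross} and the Markov property, $\E[V_k^\delta X_k^{p-\delta}]$ is bounded in $k$. Together with \eqref{eq:Gtail}, this yields
\begin{equation}\label{eq:chi}
|\chi_k(v)|\le C(1\wedge v^{-\nu}),\qquad\lim_{v\to\infty}\ \sup_{k\le(\log v)^2}|v^\nu\chi_k(v)-K_1I_f|=0.
\end{equation}
Telescoping as in Proposition \ref{prop:renewal} gives $\E[f(M/u)]=\sum_{k\ge0}\E[\chi_k(ue^{-\xi_k})]$.

If $\rho<0$, then $\phi(\nu)<0$. By \eqref{eq:chi} and dominated convergence,
\[
u^\nu\,\E[f(M/u)]\to K_1I_f\sum_{k\ge0}e^{k\phi(\nu)}=\frac{KI_f}{|\phi(\nu)|}.
\]

If $\rho=0$, then $\nu=\kappa$ and $K_1=K$. With $v_k:=ue^{-\xi_k}$, we have
\[
u^\kappa\,\E[f(M/u)]=\sum_{k\ge0}\hat\E[v_k^\kappa\chi_k(v_k)].
\]
Uniformly over $k\le(1-\eps)n_u$, the law of large numbers gives $\hat\Pro(v_k\ge u^{\eps/2})\to1$. By \eqref{eq:chi}, these terms tend uniformly to $KI_f$. The terms with $|k-n_u|<\eps n_u$ contribute at most $C\eps n_u$ for large $u$. Finally, for $0<s<\kappa$, each term is at most $C\hat\E[v_k^s]=Cu^se^{k\phi(\kappa-s)}$ in absolute value. If $s$ is small enough, the sum of these bounds over $k\ge(1+\eps)n_u$ tends to zero. Thus $u^\kappa\E[f(M/u)]\sim KI_f\,n_u$.

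In both cases, we conclude by bounding $\ind_{(1,\infty)}$ from above and below by such functions $f$, with $I_f$ arbitrarily close to one.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Bertoin} J.~Bertoin. Subordinators: examples and applications. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1997)}, Lecture Notes in Math.~1717. Springer, 1999.

\bibitem{BB} A.~A.~Borovkov and K.~A.~Borovkov. Blackwell-type theorems for weighted renewal functions. \emph{Sib.~Math.~J.} 55 (2014).

\bibitem{BDGHU} D.~Buraczewski, E.~Damek, Y.~Guivarc'h, A.~Hulanicki and R.~Urban. Tail-homogeneity of stationary measures for some multidimensional stochastic recursions. \emph{Probab.~Theory Related Fields} 145 (2009).

\bibitem{DK} E.~Damek and B.~Ko\l odziejek. Stochastic recursions: between Kesten's and Grincevi\v cius--Grey's assumptions. arXiv:1701.02625.

\bibitem{EKS} E.~Eberlein, Yu.~Kabanov and T.~Schmidt. Ruin probabilities for a Sparre Andersen model with investments. arXiv:2012.06673.

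\bibitem{EK} A.~Ellanskaya and Yu.~Kabanov. On ruin probabilities with risky investments. arXiv:2012.05083.

\bibitem{Goldie} C.~M.~Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Ann.~Appl.~Probab.} 1 (1991).

\bibitem{Grey} D.~R.~Grey. Regular variation in the tail behaviour of solutions of random difference equations. \emph{Ann.~Appl.~Probab.} 4 (1994).

\bibitem{Hawkes} J.~Hawkes. Intersections of Markov random sets. \emph{Z.~Wahrsch.~Verw.~Gebiete} 37 (1977).

\bibitem{JT} A.~Jacquier and L.~Torricelli. Anomalous diffusions in option prices: connecting trade duration and the volatility term structure. arXiv:1908.03007.

\bibitem{KP} Yu.~Kabanov and S.~Pergamenshchikov. Ruin probabilities for a L\'evy-driven generalised Ornstein--Uhlenbeck process. \emph{Finance Stoch.} 24 (2020).

\bibitem{KN} V.~Kalashnikov and R.~Norberg. Power tailed ruin probabilities in the presence of risky investments. \emph{Stochastic Process.~Appl.} 98 (2002).

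\bibitem{Kevei} P.~Kevei. A note on the Kesten--Grincevi\v cius--Goldie theorem. arXiv:1512.07262.

\bibitem{KW} J.~Kiefer and J.~Wolfowitz. On the characteristics of the general queueing process, with applications to random walk. \emph{Ann.~Math.~Statist.} 27 (1956).

\bibitem{Kobayashi} K.~Kobayashi. Stochastic calculus for a time-changed semimartingale and the associated stochastic differential equations. \emph{J.~Theoret.~Probab.} 24 (2011).

\bibitem{Paulsen} J.~Paulsen. On Cram\'er-like asymptotics for risk processes with stochastic return on investments. \emph{Ann.~Appl.~Probab.} 12 (2002).

\bibitem{Prom1} P.~Promyslov. Exact asymptotics of the ruin probability in the Sparre Andersen model. arXiv:2605.30499.

\bibitem{Prom2} P.~Promyslov. Ruin with premium flow in a non-homogeneous Sparre Andersen model with investments: two dominance regimes. arXiv:2612.00560.

\bibitem{Prom3} P.~Promyslov. The critical case of the ruin problem with proportional investment: a logarithmic correction via integro-differential equations. arXiv:2612.00559.

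\bibitem{SW} A.~S\o jmark and F.~Wunderlich. Functional CLTs for subordinated L\'evy models in physics, finance, and econometrics. arXiv:2312.15119.

\bibitem{Stone} C.~Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann.~Math.~Statist.} 36 (1965).

\bibitem{Widder} D.~V.~Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.

\end{thebibliography}

\end{document}
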